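# Sharp stopping levels for the parallel projection-proximal point method with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel projection-proximal point method converges strongly for a consistent system of $N$ equations with continuous monotone operators in a Hilbert space, but it has been observed to diverge explosively when the data are inexact. We study the method with a constant proximal parameter and zero relative tolerance. Each subproblem may carry an error of norm at most $\delta$, which may change from one iteration to the next, and the method is stopped when the residual first falls to a level $r(\delta)\to0$. We determine all levels that give a regularization method. For one equation the necessary and sufficient condition is $r(\delta)/\delta^{2/3}\to\infty$. For $N\ge2$ it is $\liminf r(\delta)/\sqrt\delta>0$ in the class of inverse-strongly monotone systems, and $\liminf r(\delta)\log(1/\delta)>0$ in the class of all continuous monotone systems.

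*Keywords:* monotone operator, proximal point method, Haugazeau method, discrepancy principle, error amplification.

*Mathematics Subject Classification:* 47H05, 47J06, 47J25, 65J15, 65J20.

## 1. Introduction

Feasibility problems and inverse problems with several sources of data lead to systems

$$A_i(x)=0,\qquad i=1,\dots,N, \tag{1}$$

where the $A_i:H\to H$ are continuous monotone operators on a real Hilbert space. We assume throughout that the solution set $S$ is nonempty.

Solodov and Svaiter [3] made the proximal point algorithm strongly convergent by projecting the initial point onto the intersection of two half-spaces, a device that goes back to Haugazeau [2]; see also [4, 5]. Anh and Chung [1] proposed a parallel version for (1), which solves $N$ proximal subproblems and keeps the farthest half-space. They proved convergence for exact data. In their experiments the method was faster than iterative regularization, but some long runs ended in explosive divergence [1, Tables 4.2 and 4.3]. This raises the question of how long the method can be trusted.

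The analyses of the method known to us use half-spaces that contain $S$. This is so for the convergence rates of Pang [6] and for the relative error criteria in [1, 3, 7]. It is also so for Kimura's treatment of nonsummable projection errors in the related shrinking method [8]. Errors in the operators destroy this inclusion.

Noisy data are well understood for methods with an explicit regularization term. Hoang and Ramm [9] justified discrepancy levels $C\delta^\gamma$ for Lavrentiev regularization, and parallel iterative regularization is treated in [1, 10]. The nearest precedent for our negative results is due to Hanke [11], who showed that the usual discrepancy principle fails for the minimal error method for linear equations.

Our aim is to find all residual levels $r(\delta)\to0$ at which the unmodified method can be stopped safely. For a constant proximal parameter, zero relative tolerance and arbitrary errors of norm at most $\delta$, the answer is as follows.

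| Class of problems | Necessary and sufficient condition as $\delta\to0$ |
|---|---|
| $N=1$, monotone or inverse-strongly monotone | $r(\delta)/\delta^{2/3}\to\infty$ |
| $N\ge2$, inverse-strongly monotone | $\liminf r(\delta)/\sqrt\delta>0$ |
| $N\ge2$, monotone | $\liminf r(\delta)\log(1/\delta)>0$ |

Thus early stopping alone regularizes every consistent system (1). However, adding a second monotone equation changes the sensitivity to errors from polynomial to exponential, and no power of $\delta$ is then a safe level.

Section 2 describes the perturbed algorithm and gives two lemmas. Sections 3, 4 and 5 establish the three rows of the table.

## 2. Parallel projection-proximal point method with noisy data

We take Algorithm 2.1 of [1] with $\sigma=0$ and $\mu_k^i\equiv\mu$. After a translation and a rescaling of the operators we may assume $x_0=0$ and $\mu=1$. Put

$$x^\dagger=P_S(0),\qquad D=\|x^\dagger\|,\qquad J_i=(I+A_i)^{-1}.$$

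Standard facts on maximal monotone operators can be found in [12].

**Algorithm 2.1.** *Let $\delta\in(0,1)$ and $r>0$. At iteration $k\ge0$:*

- *Compute, in parallel, points $y_k^i$ satisfying*
$$A_i(y_k^i)+y_k^i-x_k=f_k^i,\qquad \|f_k^i\|\le\delta. \tag{2}$$
- *Let $y_k$ be one of these points that is farthest from $x_k$. Put $v_k=y_k-x_k$ and $r_k=\|v_k\|$. If $r_k\le r$, stop and return $x_k$.*
- *Otherwise put $x_{k+1}=P_{H_k\cap W_k}(0)$, where*
$$H_k=\{z:\langle z-y_k,v_k\rangle\ge0\},\qquad W_k=\{z:\langle z-x_k,x_k\rangle\ge0\}.$$
*If $H_k\cap W_k=\emptyset$, the algorithm breaks down.*

The errors $f_k^i$ are unknown, so $H_k$ and the residual $r_k$ are formed from the available values $A_i(y_k^i)-f_k^i=x_k-y_k^i$. Model (2) covers perturbed operators $A_{k,i}$ with $\|A_{k,i}(x)-A_i(x)\|\le\delta$. As in [1, Section 3], these may depend on the iteration.

A *run* is a sequence produced by some choice of errors and of farthest points. A *stopping level* is a positive function $r=r(\delta)$ that tends to $0$ as $\delta\to0$.

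**Definition 2.1.** A stopping level is *regularizing* for a class of systems if the following holds for every consistent system in the class, in any Hilbert space, and every $\varepsilon>0$. For all sufficiently small $\delta$, every run stops and returns a point within distance $\varepsilon$ of $x^\dagger$.

Write $R_k=\|x_k\|$ and $M=2D+2$. Nonexpansiveness of $J_i$ and monotonicity of $A_i$ give

$$\|y_k-x^\dagger\|\le\|x_k-x^\dagger\|+\delta,\qquad\text{and}\qquad \langle y_k-x^\dagger,v_k\rangle\le M\delta\quad\text{if }R_k\le D+1. \tag{3}$$

**Lemma 2.1.** *Suppose that a run does not stop at iteration $k$. It breaks down if and only if $v_k$ is a negative multiple of $x_k$. Otherwise $x_{k+1}=\alpha_kx_k+\beta_kv_k$ with $\alpha_k,\beta_k\ge0$, and*

$$\langle x_{k+1}-z,x_{k+1}\rangle=\alpha_k\langle x_k-z,x_k\rangle+\beta_k\langle y_k-z,v_k\rangle\qquad\forall z\in H, \tag{4}$$

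$$R_{k+1}^2-R_k^2\ge\max\{1,\beta_k\}\,r_k^2. \tag{5}$$

*Conversely, let $\alpha,\beta\ge0$ and $\alpha x_k+\beta v_k\in\partial H_k\cap W_k$. This point equals $x_{k+1}$ if $\alpha=0$ or if it lies on $\partial W_k$.*

*Proof.* Two half-spaces can be disjoint only if their normals are opposite. In that case $H_k$ and $W_k$ are at distance $r_k>0$ from each other. The representation of $x_{k+1}$, identity (4) and the converse are the Kuhn–Tucker conditions for the projection.

Let $d=x_{k+1}-x_k$. Since $\langle d,x_k\rangle\ge0$, we have
$$R_{k+1}^2-R_k^2\ge\langle d,x_{k+1}\rangle\ge\|d\|^2\ge r_k^2.$$
By (4) with $z=x_k$, also $\langle d,x_{k+1}\rangle=\beta_kr_k^2$. ∎

In particular, $H_k\cap W_k\subset W_{k+1}$. The next lemma is the usual weak compactness argument of [1, 3].

**Lemma 2.2.** *(i) For each $\varepsilon>0$ there is $m_\varepsilon>0$ such that $r_k\ge m_\varepsilon$ whenever $\delta\le m_\varepsilon$ and $R_k\le D-\varepsilon$.*

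*(ii) Suppose that, for each $\varepsilon>0$ and all small $\delta$, no run breaks down and all iterates satisfy $R_k\le D+\varepsilon$. Then the conclusion of Definition 2.1 holds for the given system.*

*Proof.* Let $\varrho(x)=\max_i\|x-J_ix\|$, so that $|r_k-\varrho(x_k)|\le\delta$. By maximal monotonicity, every weak cluster point of a bounded sequence $z_n$ with $\varrho(z_n)\to0$ lies in $S$. The ball $\|x\|\le D-\varepsilon$ does not meet $S$, and (i) follows.

In (ii), every run stops by (5). Points $z_n$ returned for $\delta_n\to0$ satisfy $\varrho(z_n)\to0$ and $\limsup\|z_n\|\le D$. Hence $z_n\rightharpoonup x^\dagger$ and $\|z_n\|\to\|x^\dagger\|$, so $z_n\to x^\dagger$. ∎

## 3. A single equation

For one equation the total weight of the Kuhn–Tucker multipliers can be controlled. Suppose that $k\ge1$ and $r_0,\dots,r_k>r$. For nonnegative weights $c=(c_l)$ put

$$C=\sum_l c_l,\qquad x=\sum_l c_lv_l,\qquad L=\sum_l c_l\langle v_l,y_l\rangle,\qquad E=\sum_l c_l(L-R_l^2).$$

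Define $c^1=(1)$ and $c^{l+1}=(\alpha_lc^l,\beta_l)$. By Lemma 2.1, the weights $c^k$ give $x=x_k$ and $L=R_k^2$. We denote the corresponding values of $C$ and $E$ by $C_k$ and $E_k$.

Let $\mathcal P_k$ be the set of pairs $(a,b)\in[0,\infty)^2$ for which the weights $(ac^k,b)$ satisfy

$$L\ge\|x\|^2,\qquad L\ge R_k^2+br_k^2.$$

This set is convex and contains $(1,0)$. If $x_{k+1}$ exists, it contains $(\alpha_k,\beta_k)$. In case of breakdown it contains $(1+br_k/R_k,\,b)$ for every $b\ge0$, and then $L$ is unbounded on $\mathcal P_k$.

**Lemma 3.1.** *If $N=1$, then on $\mathcal P_k$*

$$rC\sqrt L\le2(L+E),\qquad E\le2L+\delta^2C^3. \tag{6}$$

*Proof.* Put $G=L+E-\frac r2C\sqrt L$, and let $G_k$ be its value at $(1,0)$. Since $G_1=2r_0^2-rr_0/2\ge0$, the first inequality follows by induction if $G_k\ge0$ implies $G\ge0$ on $\mathcal P_k$.

As $E\ge0$, we may assume $rC>2\sqrt L$. With $\Delta=L-R_k^2\ge br_k^2$ we have

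$$L\ge aR_k^2-br_kR_k,\qquad E=aE_k+C\Delta,\qquad C\sqrt L=aC_kR_k+bR_k+C(\sqrt L-R_k).$$

Moreover $r(\sqrt L-R_k)\le\Delta/2$, because $R_k\ge r$. Therefore

$$G\ge aG_k+\tfrac34C\Delta-\tfrac32br_kR_k\ge\tfrac34br_k(Cr_k-2R_k)\ge0.$$

For the second inequality let $\bar y=C^{-1}\sum c_ly_l$ and $Q=\sum c_l\|y_l-\bar y\|^2$. Monotonicity gives
$$\sum c_l\langle A_1(y_l),y_l-\bar y\rangle\ge\sum c_l\langle A_1(\bar y),y_l-\bar y\rangle=0,$$
and so

$$L-\langle x,\bar y\rangle=\sum c_l\langle v_l,y_l-\bar y\rangle\le\delta\sqrt{CQ}. \tag{7}$$

Consequently $\|\bar y\|^2\ge2\langle x,\bar y\rangle-\|x\|^2\ge L-2\delta\sqrt{CQ}$. From $\|y_l\|^2\le R_l^2+2\langle v_l,y_l\rangle$ we get $\sum c_l\|y_l\|^2\le CL-E+2L$. Hence

$$Q=\sum c_l\|y_l\|^2-C\|\bar y\|^2\le2L-E+2\delta C^{3/2}Q^{1/2}\le2L-E+\delta^2C^3+Q.\qquad∎$$

**Theorem 3.1.** *A stopping level is regularizing for single equations with a continuous monotone operator if and only if $r(\delta)/\delta^{2/3}\to\infty$. The condition is already necessary for affine equations in $\mathbb R^2$ whose linear part is an orthogonal projector.*

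*Proof. Sufficiency.* We have $\delta^2/r^3\to0$, and hence $\delta/r\to0$. Suppose that $R_k\le D+1$, and consider the continuous function $u=rC/\sqrt L$ on $\mathcal P_k$. By (3), $L-\langle x,x^\dagger\rangle\le CM\delta$. Together with (6) this gives

$$\sqrt L\le D+\frac{M\delta}{r}\,u,\qquad u\le6+\frac{2\delta^2\sqrt L}{r^3}\,u^3. \tag{8}$$

Take $\delta$ so small that $7M\delta/r\le1$ and $686(D+1)\delta^2<r^3$. Then (8) shows that $u\le7$ implies $u<7$.

Thus, if $u(1,0)\le7$, then $u<7$ on the whole connected set $\mathcal P_k$, and $\sqrt L\le D+7M\delta/r$ there. So there is no breakdown, $R_{k+1}\le D+7M\delta/r$, and $u<7$ for the weights $c^{k+1}$. The induction starts at $k=1$, where $u(1,0)=r/r_0<1$ and $R_1\le D+M\delta/r$ by (3). Lemma 2.2(ii) applies.

*Necessity.* Suppose that $r^3\le K\delta^2$ along a sequence $\delta\to0$. Put $D=1500^2K$ and $A_1(z_1,z_2)=(z_1-D,0)$. At a point with first coordinate $D-g$, the error $(0,f)$ produces $v=(g/2,f)$. Let $\gamma$ be the number of the form $2^{-n}D$ in $(2r,4r]$, and put

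$$s=\Big(\frac{32\gamma}{D-96\gamma}\Big)^{1/2},\qquad s'=0.9s.$$

For small $\delta$ in the sequence, consider the following run. Each new point is a positive multiple of $v_k$ in $\partial H_k\cap W_k$, so it is the next iterate by Lemma 2.1.

1. Steps without error halve $g$ and lead to $(D-64\gamma,0)$.
2. The step $v=32\gamma(1,s)$ leads to $(D-64\gamma)(1,s)$.
3. Six steps $v=\frac g2(1,s)$ lead to $(D-\gamma)(1,s)$.
4. The step $v=\frac\gamma2(1,s')$ leads to $t(1,s')$, where
$$t=(D-\gamma)\frac{1+ss'}{1+s'^2}+\frac\gamma2=D+2.38\gamma+o(\gamma).$$
This point lies in $W_k$, since $t(1+ss')-(D-\gamma)(1+s^2)=0.18\gamma+o(\gamma)>0$.
5. Now $g=D-t<0$, and the step $v=\frac g2(1,s')$ causes breakdown.

All residuals are at least $\gamma/2>r$. All errors have norm at most $32\gamma s\le1500\,r^{3/2}D^{-1/2}\le\delta$. ∎

**Remark 3.1.** Suppose that the same continuous monotone operator $A^\delta$, with $\|A^\delta(x)-A_1(x)\|\le\delta$, is used at every iteration. Then the right-hand side of (7) can be replaced by $0$. Hence $u\le6$, and $r(\delta)/\delta\to\infty$ is sufficient. The exponent $2/3$ is therefore caused by errors that vary during the computation.

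## 4. Inverse-strongly monotone systems

We now suppose that, for some $c>0$ and all $i$,
$$\langle A_i(x)-A_i(y),x-y\rangle\ge c^{-1}\|A_i(x)-A_i(y)\|^2\qquad\forall x,y\in H.$$
The integral equations tested in [1] belong to this class.

**Theorem 4.1.** *Let $N\ge2$. A stopping level is regularizing for systems of $N$ inverse-strongly monotone equations if and only if $\liminf_{\delta\to0}r(\delta)/\sqrt\delta>0$. The condition is already necessary in $\mathbb R^3$.*

*Proof. Sufficiency.* Let $r^2\ge\kappa\delta$ for small $\delta$, where $\kappa>0$. Choose $\varepsilon>0$ with $\sqrt{2D\varepsilon}<\kappa/(4c)$.

Suppose that $x^\dagger\in W_k$ and $r_k>r$. Then $\|x_k-x^\dagger\|^2\le D^2-R_k^2$. For small $\delta$ we have $r_k-\delta\ge r_k/2$, so (2) and (3) give

$$\langle x^\dagger-y_k,v_k\rangle\ge\frac{r_k^2}{4c}-\delta\Big(\sqrt{D^2-R_k^2}+\delta\Big).$$

The right-hand side is nonnegative for small $\delta$, uniformly in $k$ and in the run. If $R_k\le D-\varepsilon$, this follows from $r_k\ge m_\varepsilon$. Otherwise it follows from the choice of $\varepsilon$.

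Thus $x^\dagger\in H_k\cap W_k\subset W_{k+1}$. By induction there is no breakdown and $R_k\le D$. Lemma 2.2(ii) applies.

*Necessity.* It is enough to take $N=2$, since zero operators can be appended. Let $\ell_j=100^{-j}$ for $j\ge1$. If the condition fails, we can choose $\delta_j\to0$ such that $\rho_j=r(\delta_j)$ satisfies

$$\rho_j^2\le\ell_j^2\delta_j,\qquad\rho_j\le\ell_j^2,\qquad\frac{\rho_{j+1}}{\ell_{j+1}}\le\frac{\rho_j}{2\ell_j}.$$

Define

$$\psi(t)=\sum_j\frac{\rho_j}{\ell_j}(1-\ell_j-t)_+,\qquad\Omega_\pm=\{(t,h,w)\in\mathbb R^3:\pm h\ge\psi(t)\},\qquad A_\pm=I-P_{\Omega_\pm}.$$

The function $\psi$ is convex, nonincreasing and $\frac1{50}$-Lipschitz. The operators $A_\pm$ are firmly nonexpansive and vanish at $(1,0,0)$. Their resolvents are $J_\pm=\frac12(I+P_{\Omega_\pm})$.

Fix a large $j$ and omit it from the notation. On $[1-100\ell,\infty)$ the function $\psi$ is $(2\rho/\ell)$-Lipschitz. Hence $z=(1-6\ell,0,0)$ is within distance $12\rho$ of both sets.

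Start the run without errors, and let $\Omega$ be the set selected at iteration $k$. Then $r_k=\operatorname{dist}(y_k,\Omega)$, and $-v_k$ is the gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,\Omega)$ at $y_k$. So $z\in H_k$ as long as $r_k\ge12\rho$. By (4) and (5) there is a first index $n$ with $r_n<12\rho$, and $z\in W_n$.

Write $x_n=(t_n,h_n,0)$. Then $t_n\le R_n\le1-6\ell$ and $\psi(t_n)+|h_n|\le25\rho$. In particular $t_n\ge1-26\ell$. Consider the region

$$|t-t_n|\le\ell,\qquad|h|\le27\rho. \tag{9}$$

There $4\rho\le\psi(t)\le27\rho$, and

$$J_\pm x-x=(s_\pm q_\pm,\ \pm q_\pm,\ 0),\qquad0\le s_\pm\le\frac{2\rho}\ell,\qquad\tfrac13(\psi(t)\mp h)_+\le q_\pm\le\tfrac12(\psi(t)\mp h)_+.$$

From iteration $n$ on, choose the errors so that the two candidates for $v_k$ have the form $(a_\pm,\pm q_\pm,b_\pm)$ and are orthogonal to $x_k=(t,h,w)$. This is done in two stages.

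- Until $w$ first reaches $\ell$, take $b_\pm=\rho^2/\ell$ and $a_\pm=-(\pm q_\pm h+b_\pm w)/t$.
- From then on, take $a_\pm=0$ and $b_\pm=\mp q_\pm h/w$.

Lemma 2.1 gives $x_{k+1}=x_k+v_k$. The new value of $h$ lies between $h$ and $\pm\psi(t)$, so the bound $|h|\le27\rho$ persists.

In the first stage $a_\pm=O(\rho^2)$ and there are at most $\ell^2/\rho^2+1$ steps. Hence $t$ changes by $O(\ell^2)$, which is less than $\ell$. In the second stage $t$ is constant and $h^2+w^2$ increases. Hence $|w|\ge\ell/2$ and $b_\pm=O(\rho^2/\ell)$. All implied constants are absolute. The run therefore remains in the region (9).

Since $I+A_\pm$ is $2$-Lipschitz, the required errors are $O(\rho^2/\ell)$, which is at most $\delta_j$ for large $j$. On the other hand, $r_k\ge\max q_\pm\ge4\rho/3$. The run never stops, and $R_k\to\infty$ by (5). ∎

## 5. Monotone systems

When the proximal step points back towards $x_0$, the multiplier $\alpha_k$ in (4) exceeds $1$ and earlier errors are amplified. We first bound this effect. Put $\eta_k=\operatorname{dist}(x^\dagger,W_k)$ and $\zeta=M\delta/r$. Note that $\eta_0=0$ and $R_k\le D+\eta_k$.

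**Lemma 5.1.** *Let $R_k\le D+1$ and $r_k>r$. If $\eta_k+\zeta\le r$, there is no breakdown at iteration $k$. Whenever $x_{k+1}$ exists,*

$$\eta_{k+1}+\zeta\le(\eta_k+\zeta)\Big(1+\frac{2(R_{k+1}-R_k)}{r_k}\Big). \tag{10}$$

*Proof.* By (3), $\operatorname{dist}(x^\dagger,H_k)\le\zeta$. At a breakdown the two half-spaces are at distance $r_k>r$, which proves the first claim.

By (4), $R_{k+1}\eta_{k+1}\le\alpha_kR_k\eta_k+\beta_kr_k\zeta$. The triangle inequality gives $\alpha_kR_k\le R_{k+1}+\beta_kr_k$, and (5) gives $\beta_kr_k\le2R_{k+1}(R_{k+1}-R_k)/r_k$. These three inequalities imply (10). ∎

The next lemma allows us to build the counterexample from continuous operators.

**Lemma 5.2.** *Let $a,b$ be nonzero orthogonal vectors in a Euclidean plane $\Pi$, and let $q_1,q_2\in\Pi$ satisfy $\langle a,q_i\rangle<0$. There is a continuous monotone map $B:\Pi\to\Pi$, bounded in norm by $\|a\|$, that vanishes on the convex cone generated by $q_1,q_2$ and satisfies $B(\lambda b)=\lambda a$ for $0\le\lambda\le1$.*

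*Proof.* Put

$$Q=\{u\in\Pi:\|u\|\le\|a\|,\ \langle u,q_1\rangle\le0,\ \langle u,q_2\rangle\le0\},\qquad\Lambda u=\frac{\langle u,a\rangle b-\langle u,b\rangle a}{\|a\|^2}+\langle u,b\rangle b.$$

Then $\Lambda a=b$ and $\langle\Lambda u,u\rangle=\langle u,b\rangle^2$. Let $N_Q$ be the normal cone operator of $Q$, and put $B=(\Lambda+N_Q)^{-1}$. This operator is maximal monotone with range in $Q$, so it is defined everywhere. Clearly $\lambda a\in B(\lambda b)$, and $0\in B(z)$ for $z$ in the cone.

Suppose that $\Lambda u+n=\Lambda u'+n'$ with $u\ne u'$, $n\in N_Q(u)$ and $n'\in N_Q(u')$. Taking the inner product with $u-u'$ shows that $u-u'$ is orthogonal to $b$, $n$ and $n'$. Thus $u-u'$ is parallel to $a$, and $n'-n=\Lambda(u-u')\ne0$. So one of the two normals is nonzero, and $[u,u']\subset\partial Q$. This is impossible, since every segment in $\partial Q$ is orthogonal to $q_1$ or $q_2$.

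Hence $B$ is single-valued. It has a closed graph and bounded range, so it is continuous. ∎

**Theorem 5.1.** *Let $N\ge2$. A stopping level is regularizing for systems of $N$ equations with continuous monotone operators if and only if*
$$\liminf_{\delta\to0}r(\delta)\log(1/\delta)>0.$$

*Proof. Sufficiency.* Let $r\log(1/\delta)\ge\kappa>0$ for small $\delta$, and fix $0<\varepsilon\le\min\{1,\kappa/8\}$. Suppose that $R_k\le D+\varepsilon$ and $r_k>r$. We multiply the inequalities (10) for the preceding iterations $l$, using $r_l\ge m_\varepsilon$ when $R_l\le D-\varepsilon$ and $r_l>r$ otherwise. This gives

$$\eta_k+\zeta\le\zeta\exp\Big(\frac{2(D+1)}{m_\varepsilon}+\frac{4\varepsilon}r\Big)\le Me^{2(D+1)/m_\varepsilon}\,\frac{\sqrt\delta}r=:\omega.$$

Since $\omega/r\to0$, there is no breakdown for small $\delta$. By (10), $R_{k+1}\le D+\omega(1+2R_{k+1}/r)$, and so $R_{k+1}\le D+\varepsilon$ for small $\delta$. Induction and Lemma 2.2(ii) finish this part.

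*Necessity.* Again we may take $N=2$. We construct one system with a main path $p_1,p_2,\dots$ and a side path leaving each $p_j$, $j\ge2$. Along a side path the effect of one small error doubles at every step.

**Step 1: the paths.** Put $d_0=1$, $d_1=2$, $\rho_1=1/2$, and $d_j=2^{-j}$ for $j\ge2$. If the condition fails, we can choose $\delta_j\to0$ for $j\ge2$ such that $\rho_j=2r(\delta_j)$ decreases and

$$n_j:=\lceil\log_2(1/\delta_j)\rceil\ge3,\qquad n_j\rho_j+\delta_j\le10^{-3}d_j^2. \tag{11}$$

Let $H=\bigoplus_{j\ge0}X_j$. Here $X_0$ and $X_1$ are spanned by unit vectors $e_0$ and $e_1$, and for $j\ge2$ the space $X_j$ has an orthonormal basis $g_0,\dots,g_{n_j}$. When $j\ge2$ is fixed we omit it from the notation. Put

$$h=3\sqrt\rho,\qquad\vartheta=2^{2-n}h^2,\qquad\Theta_0=0,\quad\Theta_1=-\vartheta,\quad\Theta_k=2^{k-2}\vartheta\quad(2\le k\le n).$$

The numbers $\xi_k=h-(\Theta_{k+1}-\Theta_k)/h$, $0\le k<n$, lie in $[0,2h]$. By (11) there is $\xi_n\ge d_j/2$ such that $e_j=d_j^{-1}\sum_{k\le n}\xi_kg_k$ is a unit vector. Define

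$$p_j=\sum_{l<j}d_le_l\quad(j\ge1),\qquad p=\lim_{j\to\infty}p_j,\qquad z_k=p_j+h\sum_{l<k}g_l\quad(0\le k\le n).$$

The points $z_k$ form the $j$-th side path. They satisfy

$$\langle z_k-p,z_k\rangle=\Theta_k,\qquad5\le\|z_k\|^2=\|p_j\|^2+kh^2\le\|p_{j+1}\|^2-\tfrac12d_j^2<5.1. \tag{12}$$

For $x\ne0$, a unit vector $e\perp x$ and $0<\rho<d$, let
$$V(x,de,\rho)=-tx+(\rho^2/d)e,$$
where $t>0$ is chosen to make the norm equal to $\rho$. If $x_k=x$ and $v_k=V(x,de,\rho)$, then $x_{k+1}=x+de$. This follows from Lemma 2.1 with $\beta=d^2/\rho^2$ and $\alpha=1+\beta t$. The intended steps are therefore

$$u_j=V(p_j,d_je_j,\rho_j)\quad(j\ge1),\qquad\nu_k=V(z_k,hg_k,\rho)\quad(k<n),\qquad\nu_n=-\rho\,z_n/\|z_n\|.$$

Write $u_j=-\tau_jp_j+(\rho_j^2/d_j)e_j$ and $\nu_k=-t_kz_k+b_kg_k$, where $b_k=\rho^2/h$ for $k<n$ and $b_n=0$. Then $\tau_1=\sqrt{15}/8$, and $\tau_j,t_k\in[\rho_j/3,\rho_j/2]$ for $j\ge2$. Finally put $z_k'=z_k+\nu_k$.

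**Step 2: the operator $A_1$.** Let $T$ be the skew linear operator with $Te_0=-e_1/2$ and $Te_1=e_0/2$ that vanishes on $X_j$ for $j\ge2$. The vector $Tp=e_0-e_1/2$ is orthogonal to $p$ and to all points $z_k,z_k'$. Moreover $T(z_k'-p)=-t_kTp$.

Put $f_1=-\delta_jg_n$ and $f_k=0$ for $k\ne1$, and let $w_k=\nu_k-t_kTp-f_k$. Consider the affine function

$$\Phi_k(z)=\langle w_k,z-z_k'\rangle=t_k\langle z_k,z_k-z\rangle+b_k\langle g_k,z\rangle-\rho^2-t_k\langle Tp,z\rangle-\langle f_k,z\rangle.$$

We claim that $\Phi_k$ has a positive lower bound $\varepsilon_k$ on the set consisting of $p_1$, $p$ and all other primed points of all side paths. First,
$$\Phi_k(0)=t_k\|z_k\|^2-\rho^2>0,\qquad\Phi_k(p_1)=t_k(\|z_k\|^2-2)-\rho^2>0.$$

For $k<n$, (12) gives
$$\Phi_k(p)=t_k\Theta_k-\frac\rho9(\Theta_{k+1}-\Theta_k)-\langle f_k,p\rangle.$$
This equals $\rho\vartheta/9>0$ for $k=0$, and $(t_k-\rho/9)\Theta_k>0$ for $2\le k<n$. For $k=1$ it is at least $\delta_jd_j/2-\rho\vartheta$, which is positive because $\vartheta\le36\rho\delta_j$. Also $\Phi_n(p)=9\rho t_n-\rho^2>0$.

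The other primed points are of three kinds.

- *A later point $z_l'$ of the same side path.* Here $\Phi_k(z_l)=0$ and $b_lg_l\perp w_k$. Hence $\Phi_k(z_l')=t_l\Phi_k(0)>0$.
- *An earlier point $z'=z+\nu$ of the same or an earlier side path.* Here $z'\perp g_k,g_n$, and $\|z'\|^2\le\|z\|^2\le\|z_k\|^2-h^2$ by (12). Hence $\Phi_k(z')\ge t_kh^2/2-\rho^2\ge\rho^2/2$.
- *A point $z'$ of a later side path.* Its projection onto $X_0\oplus\dots\oplus X_j$ lies on the segment $[0,p_{j+1}]$, and $\Phi_k(p_{j+1})=\Phi_k(p)$. Hence $\Phi_k(z')\ge\min\{\Phi_k(0),\Phi_k(p)\}$.

This proves the claim. Restoring the index $j$, and writing $\chi(s)=\min\{1,(1-s)_+\}$, define

$$A_1(z)=T(z-p)+10\big(\langle z,e_0\rangle-1\big)_+e_0-\sum_{j\ge2}\sum_{k=0}^{n_j}\chi\big(\Phi_{jk}(z)/\varepsilon_{jk}\big)\,w_{jk}.$$

Each term, taken with its sign, is continuous and monotone. By (11), $\sum\|w_{jk}\|<0.01$. So $A_1$ is continuous and monotone, and the claim yields

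$$A_1(p)=0,\qquad A_1(p_1)=-p_1,\qquad A_1(z_k')+z_k'-z_k=f_k. \tag{13}$$

At $z=1.1e_0$ we have $\|A_1(z)\|\le0.06$. Since $I-J_1$ is nonexpansive and maps $z+A_1(z)$ to $A_1(z)$,

$$\|p_1-J_1p_1\|\le\|p_1-z\|+2\|A_1(z)\|<\tfrac12. \tag{14}$$

**Step 3: the operator $A_2$.** For $j\ge1$ let $P_j$ be the orthogonal projector onto the plane spanned by $p_j$ and $e_j$. Put $\kappa_1=0$ and $\kappa_j=1-d_j^2/\|p_j\|^2$ for $j\ge2$. We apply Lemma 5.2 in this plane with

$$a=-u_j,\qquad b=u_j-d_je_j,\qquad q_1=-p_{j+1},\qquad q_2=\kappa_jp_j-p_{j+1}.$$

Its hypotheses hold, because $\langle a,b\rangle=0$ and
$$\langle a,q_1\rangle\le\langle a,q_2\rangle=\rho_j^2-\tau_j(1-\kappa_j)\|p_j\|^2<0.$$
Call the resulting map $B_j$, and put

$$A_2(z)=\sum_{j\ge1}B_j(P_jz-p_{j+1}).$$

The series converges uniformly. So $A_2$ is continuous and monotone, and $A_2(0)=A_2(p)=0$. In particular, the system is consistent.

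Let $x$ be $p_j$ with $j\ge1$, or a point of the $j$-th side path. Then $P_jx=p_{j+1}-\lambda d_je_j$. Here $\lambda=1$ for $x=p_j$, while $\lambda=1-hd_j^{-2}\sum_{l<k}\xi_l\in[\frac12,1)$ for $x=z_k$ with $k\ge1$. We show that

$$J_2x=x+\lambda u_j. \tag{15}$$

Put $y=x+\lambda u_j$. The $j$-th term of $A_2(y)$ is $B_j(\lambda b)=-\lambda u_j$. For $l<j$ we have $P_ly-p_{l+1}=-\lambda\tau_jp_{l+1}$, so the $l$-th term vanishes. For $l>j$ we have $P_ly=\kappa p_l$, where

$$\kappa\|p_l\|^2=\langle y,p_{j+1}\rangle=\|p_{j+1}\|^2-\lambda\big(d_j^2+\tau_j\|p_j\|^2-\rho_j^2\big).$$

This number lies between $0$ and $\|p_{j+1}\|^2-d_j^2/2\le\|p_l\|^2-d_l^2$. Thus $0\le\kappa\le\kappa_l$, and the $l$-th term vanishes again. This proves (15).

**Step 4: the run.** Fix $j\ge2$ and $\delta=\delta_j$. By (13)–(15), the first two iterations without errors lead from $0$ to $p_1$ and then to $p_2$. At $p_l$, $l\ge2$, both equations have residual $\rho_l$. Select the second equation for $l<j$ and the first for $l=j$. The run then reaches the point $z_1$ of the $j$-th side path.

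At $z_1$ we insert the error $f_1$, of norm $\delta_j$, into the first equation. No other error is made. By (13) and (15), at each $z_k$ with $k\ge1$ the first equation gives the step $\nu_k$ and has the strictly larger residual. The run passes through $z_2,\dots,z_n$ and breaks down at $z_n$, because $\nu_n$ is a negative multiple of $z_n$. All its residuals are at least $\rho_j>r(\delta_j)$, so it has not stopped earlier. Since $\delta_j\to0$, the level is not regularizing. ∎

**Remark 5.1.** The counterexample does not depend on a rule for breaking ties. By continuity, an arbitrarily small error in the unwanted equation at $p_l$ shortens its step and removes the tie.

**Remark 5.2.** The final breakdown can be replaced by an arbitrarily long jump. As $d\to\infty$, the vector $V(z_n,dg_n,\rho)$ tends to $\nu_n$. It is therefore produced by an arbitrarily small error, and the next iterate is then $z_n+dg_n$.

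## 6. Conclusion

With a constant proximal parameter and zero relative tolerance, a residual stopping rule turns the parallel projection-proximal point method into a regularization method for every consistent system of continuous monotone equations. The critical level is $\delta^{2/3}$ for one equation, $\sqrt\delta$ for inverse-strongly monotone systems and $1/\log(1/\delta)$ for general monotone systems. In the last class, a single error that is exponentially small in the reciprocal of the stopping level can cause explosive divergence.

The sufficient conditions apply in particular to one fixed set of noisy data. The necessity proofs use errors that vary with the iteration, and we make no claim of sharpness for fixed data. The case of a positive relative tolerance $\sigma$ is also not treated here.

## References

[1] P.K. Anh, C.V. Chung, On strongly convergent parallel proximal point algorithms, *VNU J. Sci., Math.-Phys.* 27 (2011) 67.

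[2] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[3] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.* 87 (2000) 189.

[4] P.L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, *SIAM J. Control Optim.* 38 (2000) 538.

[5] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* 26 (2001) 248.

[6] C.H.J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.

[7] R.T. Marcavillaca, F. Roldán, Inexact warped resolvent iterations, arXiv:2606.15426.

[8] Y. Kimura, Approximation of a common fixed point of a finite family of nonexpansive mappings with nonsummable errors in a Hilbert space, *J. Nonlinear Convex Anal.* 15 (2014) 429.

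[9] N.S. Hoang, A.G. Ramm, A discrepancy principle for equations with monotone continuous operators, arXiv:0903.0553.

[10] P.K. Anh, N. Buong, D.V. Hieu, Parallel methods for regularizing systems of equations involving accretive operators, arXiv:1510.08016.

[11] M. Hanke, The minimal error conjugate gradient method is a regularization method, *Proc. Amer. Math. Soc.* 123 (1995) 3487.

[12] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
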